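# A short proof of the dominance condition for normal precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsukuma and Kubokawa (2006) gave a risk formula, and from it a condition for improving on the unbiased estimator, in the estimation of several normal precision matrices under a quadratic loss. Their proof rests on the Wishart identity. We give a direct proof which does not use that identity. Both risks are written in terms of the square root of the Wishart density. Once this square root is lowered by a constant, the formula follows from one integration by parts, with no boundary term, and a passage to the limit. As in the original model, each degree of freedom exceeds the dimension by more than three, and the estimator is generated by a positive, twice differentiable function. The risk formula is proved whenever the expectation in it exists, finite or not. The dominance result needs no growth or integrability assumption.

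*Key words and phrases:* Decision theory, Picone identity, precision matrix, risk function, superharmonic function, Wishart distribution.

## 1 Introduction

Improved estimators under quadratic loss are usually found through an identity of integration by parts, as in Hudson (1978), Berger (1980) and Stein (1981). For covariance and precision matrices the standard tool is the Wishart, or Stein–Haff, identity of Haff (1979), which Alfelt (2019) extended to exponential families of matrices. Tsukuma and Kubokawa (2006) used it to carry Stein's superharmonic condition over to precision matrices. The aim of this paper is a simpler proof of their main result, Theorem 2.1 of that paper.

The observation $\boldsymbol S=(\boldsymbol S_1,\dots,\boldsymbol S_k)$ has independent components

$$\boldsymbol S_i\sim\mathcal W_{p_i}(\boldsymbol\Sigma_i,n_i),\qquad n_i>p_i+3,\qquad i=1,\dots,k,\tag{1.1}$$

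with positive definite $\boldsymbol\Sigma_i$'s. For $k$-tuples of symmetric matrices of orders $p_1,\dots,p_k$, write $\boldsymbol A\circ\boldsymbol B=\sum_i\operatorname{tr}\boldsymbol A_i\boldsymbol B_i$ and $\|\boldsymbol A\|^2=\boldsymbol A\circ\boldsymbol A$. The risk of an estimator $\boldsymbol\delta$ of $\boldsymbol\Sigma^{-1}=(\boldsymbol\Sigma_1^{-1},\dots,\boldsymbol\Sigma_k^{-1})$ is

$$R(\boldsymbol\delta,\boldsymbol\Sigma^{-1})=E\big[\|\boldsymbol\delta-\boldsymbol\Sigma^{-1}\|^2\big].\tag{1.2}$$

The unbiased estimator $\boldsymbol\delta^{UB}$ has components $(n_i-p_i-1)\boldsymbol S_i^{-1}$. Let $\Omega$ be the open cone of tuples of positive definite matrices, and let $f>0$ be twice differentiable on $\Omega$. The competing estimator is

$$\boldsymbol\delta^f=\boldsymbol\delta^{UB}-4\mathcal D\log f(\boldsymbol S).\tag{1.3}$$

Here $\mathcal D=(\mathcal D_1,\dots,\mathcal D_k)$, and for $\boldsymbol S_i=(s_{i\cdot ab})$ the matrix $\mathcal D_i$ has entries $\partial/\partial s_{i\cdot aa}$ on the diagonal and $\frac12\partial/\partial s_{i\cdot ab}$ off it. With $\mathcal D\circ\mathcal D=\sum_i\operatorname{tr}\mathcal D_i\mathcal D_i^t$, the theorem says that the risk of $\boldsymbol\delta^f$ minus that of $\boldsymbol\delta^{UB}$ is $16E[\mathcal D\circ\mathcal Df/f]$, when this expectation exists. In particular, $\mathcal D\circ\mathcal Df<0$ implies dominance.

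The original proof quotes the Wishart identity, extends it to $k$ samples by conditioning, and applies it to the cross term of the risk. The last step is short, but the analytic work lies in the identity. Haff derived it from Stokes' theorem under regularity, integrability and boundary assumptions; see also Remark 3.2 of Bailly et al. (2026). General identities based on the score, such as those of Mijoule et al. (2021), likewise apply to a class of test functions for which the boundary contribution vanishes. A complete proof along these lines must therefore establish an identity and then show that it applies to $\mathcal D\log f$, on which the theorem imposes no bound.

Our proof needs neither step. If $\psi^2$ is the density of $\boldsymbol S$, then $(\psi-\varepsilon)_+=\max(\psi-\varepsilon,0)$ has compact support in $\Omega$. We integrate by parts with this function in place of $\psi$, so that the behavior of $f$ near singular matrices and at infinity plays no role, and then let $\varepsilon\downarrow0$. Section 2 gives the argument, which is complete as it stands if the second derivatives of $f$ are continuous. Section 3 proves the one fact of calculus needed when they are not.

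The devices used are classical in analysis. Equation (2.4) below is a form of Picone's identity, and its integral is a form of the ground state representation; see Allegretto and Huang (1998) and Frank and Seiringer (2008). Its algebra is that of Stein (1981). Cutting off the small values of a function is a standard way of obtaining compact support in Sobolev spaces (Brezis (2011), Theorem 9.17), and the use of Dirichlet integrals in decision theory goes back to Brown (1971). The contribution here is to combine them for the square root of the sampling density.

## 2 Risk formula and condition of dominance

We first choose coordinates. The variables $s_{i\cdot aa}$ and $\sqrt2\,s_{i\cdot ab}$, $a<b$, are orthonormal coordinates for the inner product $\circ$. They identify $\Omega$ with an open subset of $\mathbb R^N$, where $N=\sum_ip_i(p_i+1)/2$. The derivative of a function $h$ in the direction $\boldsymbol A$ is $(\mathcal Dh)\circ\boldsymbol A$, and

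$$\mathcal D\circ\mathcal D=\sum_{i=1}^k\Big(\sum_a\frac{\partial^2}{\partial s_{i\cdot aa}^2}+\frac12\sum_{a<b}\frac{\partial^2}{\partial s_{i\cdot ab}^2}\Big).$$

Thus, in these coordinates, $\mathcal D$ is the ordinary gradient $\nabla$ and $\mathcal D\circ\mathcal D$ is the ordinary Laplacian $\Delta$. Integrals are with respect to Lebesgue measure, and over $\Omega$ unless indicated otherwise. An integral or expectation is said to *exist* if the positive or the negative part of the integrand is integrable.

The density of $\boldsymbol S$ is $\psi^2$, where, for a normalizing constant $C$,

$$\psi(\boldsymbol S)=C\prod_{i=1}^k|\boldsymbol S_i|^{(n_i-p_i-1)/4}\exp\big(-\operatorname{tr}\boldsymbol\Sigma_i^{-1}\boldsymbol S_i/4\big).$$

The gradient of $\log|\boldsymbol S_i|$ with respect to $\boldsymbol S_i$ is $\boldsymbol S_i^{-1}$, so that $4\nabla\psi/\psi=\boldsymbol\delta^{UB}-\boldsymbol\Sigma^{-1}$. Putting $\boldsymbol u=\nabla f/f$, we obtain

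$$R(\boldsymbol\delta^{UB},\boldsymbol\Sigma^{-1})=16\int\|\nabla\psi\|^2,\qquad R(\boldsymbol\delta^f,\boldsymbol\Sigma^{-1})=16\int\|\nabla\psi-\psi\boldsymbol u\|^2.\tag{2.1}$$

Only two further properties of the model are needed.

**Lemma 2.1** *Under* (1.1), *the following hold.*

(1) *For every $\varepsilon>0$, the set $\{\boldsymbol S\in\Omega:\psi(\boldsymbol S)\ge\varepsilon\}$ is compact.*

(2) *The risk of $\boldsymbol\delta^{UB}$ is finite, that is, $\nabla\psi\in L^2$.*

**Proof.** The function $\psi$ tends to zero at the boundary of $\Omega$, because the determinants have positive exponents. It tends to zero at infinity, because $\sum_i\operatorname{tr}\boldsymbol\Sigma_i^{-1}\boldsymbol S_i\ge c\|\boldsymbol S\|$ on $\Omega$ for some $c>0$. This gives (1).

Each entry of $\boldsymbol S_i^{-1}$ is a polynomial divided by $|\boldsymbol S_i|$. The density of $\boldsymbol S_i$ times $|\boldsymbol S_i|^{-2}$ is proportional to a Wishart density with $n_i-4>p_i-1$ degrees of freedom, which has moments of all orders. This gives (2). ■

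Integration by parts is used in the following form. If $\boldsymbol V:\mathbb R^N\to\mathbb R^N$ is differentiable and has compact support, then

$$\int_{\mathbb R^N}\operatorname{div}\boldsymbol V=0,\tag{2.2}$$

provided the integral exists. For continuously differentiable $\boldsymbol V$, this is seen by integrating each $\partial V_j/\partial x_j$ first in $x_j$. The general case is Lemma 3.1.

**Theorem 2.1 (Tsukuma and Kubokawa (2006))** *Assume* (1.1), *and let $f$ be positive and twice differentiable on $\Omega$. Then*

$$R(\boldsymbol\delta^f,\boldsymbol\Sigma^{-1})=R(\boldsymbol\delta^{UB},\boldsymbol\Sigma^{-1})+16E\Big[\frac{\mathcal D\circ\mathcal Df(\boldsymbol S)}{f(\boldsymbol S)}\Big]\tag{2.3}$$

*whenever the expectation exists, finite or not. If $\mathcal D\circ\mathcal Df<0$ on $\Omega$, then, with no further assumption, $\boldsymbol\delta^f$ has strictly smaller risk than $\boldsymbol\delta^{UB}$ for every $\boldsymbol\Sigma^{-1}$.*

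**Proof.** Let $\psi_\varepsilon=(\psi-\varepsilon)_+$ for $\varepsilon>0$. Its square is continuously differentiable, with gradient $2\psi_\varepsilon\nabla\psi$. Since $\operatorname{div}\boldsymbol u=\Delta f/f-\|\boldsymbol u\|^2$, the product rule gives

$$\|\nabla\psi-\psi_\varepsilon\boldsymbol u\|^2=\|\nabla\psi\|^2+\psi_\varepsilon^2\frac{\Delta f}{f}-\operatorname{div}(\psi_\varepsilon^2\boldsymbol u).\tag{2.4}$$

By Lemma 2.1, both squared norms are integrable and $\psi_\varepsilon^2\boldsymbol u$ has compact support in $\Omega$. The integral of $\psi_\varepsilon^2\Delta f/f$ exists because that of $\psi^2\Delta f/f$ does. Hence (2.2) applies to $\psi_\varepsilon^2\boldsymbol u$, extended by zero, and

$$\int\|\nabla\psi-\psi_\varepsilon\boldsymbol u\|^2=\int\|\nabla\psi\|^2+\int\psi_\varepsilon^2\frac{\Delta f}{f}.\tag{2.5}$$

Now let $\varepsilon\downarrow0$, so that $\psi_\varepsilon\uparrow\psi$. The last integral tends to $E[\Delta f/f]$, by monotone convergence for its positive and negative parts. The left side tends to $\int\|\nabla\psi-\psi\boldsymbol u\|^2$. Indeed, if $\psi\boldsymbol u\in L^2$, then $\psi_\varepsilon\boldsymbol u\to\psi\boldsymbol u$ in $L^2$. If not, then $\int\|\psi_\varepsilon\boldsymbol u\|^2\uparrow\infty$, and since $\nabla\psi\in L^2$, both the limit and $\int\|\nabla\psi-\psi\boldsymbol u\|^2$ are infinite. In view of (2.1), this proves (2.3).

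If $\Delta f<0$, the expectation in (2.3) exists and is negative, which gives the dominance. ■

**Remark 2.1** Existence of the expectation is needed for (2.3) to have a meaning, so it does not restrict the original statement. When $\Delta f\le0$, finiteness of the expectation and of the risk of $\boldsymbol\delta^f$ are consequences of the proof. In fact, since a risk is nonnegative, (2.3) gives $16E[|\Delta f|/f]\le R(\boldsymbol\delta^{UB},\boldsymbol\Sigma^{-1})$. ■

**Remark 2.2** Tsukuma and Kubokawa (2006, Remark 2.1) point out that their condition differs from superharmonicity because of the factors $1/2$ in $\mathcal D_i$. The difference is only one of coordinates. For the Euclidean structure defined by the loss, their condition is exactly $\Delta f<0$. ■

## 3 The case of discontinuous second derivatives

If $f$ is only twice differentiable, the field $\psi_\varepsilon^2\boldsymbol u$ is differentiable but its derivatives may be discontinuous. The divergence theorem is known for such fields; see Pfeffer (1986). For completeness we prove the case (2.2) by Goursat's bisection argument.

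We use the Vitali–Carathéodory theorem (Rudin (1987), Theorem 2.25): a real integrable function on a cube has lower semicontinuous majorants whose integrals are arbitrarily close to its own. Rudin applies it in the same way to the fundamental theorem of calculus in one variable.

**Lemma 3.1** *Let $\boldsymbol V:\mathbb R^N\to\mathbb R^N$ be differentiable with compact support. If $\int_{\mathbb R^N}\operatorname{div}\boldsymbol V$ exists, then it is zero.*

**Proof.** Suppose not. Replacing $\boldsymbol V$ by $-\boldsymbol V$ if necessary, we may assume that the integral lies in $[-\infty,0)$. Let $Q_0$ be a closed cube containing the support in its interior. For large $M$, the function $\max(\operatorname{div}\boldsymbol V,-M)$ is integrable on $Q_0$ with negative integral. Taking a majorant as above and adding a small constant, we get a lower semicontinuous $g$ with $g>\operatorname{div}\boldsymbol V$ on $Q_0$ and $\int_{Q_0}g<0$.

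Let $\Phi(Q)$ be the outward flux of $\boldsymbol V$ through the faces of a cube $Q$. Since $\Phi(Q_0)=0$, the inequality

$$\Phi(Q)>\int_Qg\tag{3.1}$$

holds for $Q_0$. Both sides are additive when a cube is divided into $2^N$ equal subcubes, so (3.1) passes to one of them. Repeating this gives nested closed cubes $Q_m$ which satisfy (3.1), have sides $h_m\to0$, and share a point $\boldsymbol x$.

On $Q_m$, the field $\boldsymbol V$ differs by $o(h_m)$ from its affine approximation at $\boldsymbol x$, whose flux is $h_m^N\operatorname{div}\boldsymbol V(\boldsymbol x)$. Hence, by (3.1) and lower semicontinuity,

$$\operatorname{div}\boldsymbol V(\boldsymbol x)=\lim_{m\to\infty}h_m^{-N}\Phi(Q_m)\ge\liminf_{m\to\infty}h_m^{-N}\int_{Q_m}g\ge g(\boldsymbol x).$$

This contradicts the choice of $g$. ■
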